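# INTERPRETABLE FUNCTIONAL LINEAR REGRESSION AT THE PARAMETRIC RATE

Claude

*Autonomous unpublished manuscript*

The FLiRTI method of James, Wang and Zhu estimates the coefficient function $\beta(t)$ of a functional linear model by placing an $L_1$ penalty on one of its derivatives. Its error bounds rest on a restricted isometry condition, and give the rate $n^{-1/3}\sqrt{\log n}$ for piecewise linear $\beta$. We show that this condition fails on every fine grid. We then prove nonasymptotic pointwise bounds that do not need it and whose constants do not depend on the grid. For splines of any order $d\ge2$ with unknown knots, the lasso version of FLiRTI attains the optimal rate $n^{-1/2}$, uniformly away from $t=1$, however ill-posed the problem is. For $d=2$ the rate holds even at the knots, because Gaussian noise prevents the lasso from splitting them. These results require a sign condition at $t=0$, which we show is necessary when $d=2$. A change of penalty weights removes that condition and gives the rate $n^{-1/2}$ on all of $[0,1]$.

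**1. Introduction.** In many regression problems the predictor is a curve and the response is a scalar. The usual model is

$$Y_i=\int_0^1X_i(t)\beta(t)\,dt+\varepsilon_i,\qquad i=1,\dots,n.\tag{1}$$

Recovering $\beta$ is an ill-posed problem. If $\beta$ is only assumed to be smooth, the optimal rate is slower than $n^{-1/2}$, and for very smooth predictors it is logarithmic [Hall and Horowitz (2007), Cardot and Johannes (2010)].

James, Wang and Zhu (2009), henceforth JWZ, assumed instead that the $d$th derivative of $\beta$ is sparse. Their method, FLiRTI, discretizes this derivative on a grid of $p$ points and applies the lasso [Tibshirani (1996)] or the Dantzig selector [Candès and Tao (2007)]. Their main theorem bounds $|\hat\beta(t)-\beta(t)|$ when the resulting design matrix is a restricted isometry. The constant in that bound grows with $p$, which leads to the rate $n^{-1/3}\sqrt{\log n}$ for piecewise linear $\beta$. Moreover, neighboring columns of the matrix are almost identical, so the isometry condition cannot hold once $p$ is large.

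In this article we obtain a sharper conclusion under conditions that standard predictors satisfy. Let $\beta$ be a spline of order $d\geq 2$ with $\beta^{(d-2)}(0)\beta^{(d-1)}(0)\ge0$, and let $p\ge\sqrt n$, with $p\gg n$ allowed. We prove that the lasso version of FLiRTI, unchanged and with any fixed tuning parameter, satisfies

$$\sup_{0\le t<1}(1-t)\,|\hat\beta(t)-\beta(t)|=O_P(n^{-1/2}).$$

The predictors must be Hölder continuous in mean square and have a strictly positive definite kernel. A mild local condition is added when $d=2$. Nothing is assumed about the decay of eigenvalues, and no source condition is imposed on $\beta$.

The hardest case is $d=2$, the one studied in the corollary of JWZ. Deterministic arguments give only $n^{-1/4}$ at a knot, since the fit might replace one kink by several nearby ones. We show that this can happen only if the limiting noise path lies in a Gaussian null set.

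Section 2 reviews FLiRTI and shows why the isometry condition fails. Section 3 gives the nonasymptotic bounds and the rates of convergence. Section 4 treats two variants of the penalty, and Section 5 discusses related work. The proofs are in the appendices.

**2. FLiRTI methodology.** Throughout, the $X_i$ are fixed continuous functions and the $\varepsilon_i$ are independent $N(0,\sigma^2)$ with $\sigma>0$. As in the theory of JWZ, we omit the intercept. We fix $d\ge2$.

2.1. *The model.* Let $t_l=(l-1)/p$ and $R_l=(t_l,t_{l+1}]$, with the point $0$ added to $R_1$. A step function with value $\eta_l$ on $R_l$ is reparametrized by

$$\gamma_j=p^{j-1}\nabla^{j-1}\eta_j\quad(j\le d),\qquad \gamma_j=p^{d-1}\nabla^d\eta_j\quad(j>d),$$

where $\nabla$ is the backward difference. For $d=2$ this is matrix (23) of JWZ, up to a scaling of rows that disappears on standardization. For $k\ge1$ put

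$$\phi_{j,k}(t)=p^{1-k}\binom{l-j+k-1}{k-1}1\{l\ge j\},\quad t\in R_l,\qquad\qquad \phi_j=\phi_{j,\min(j,d)}.\tag{2}$$

The step function then equals $\sum_j\gamma_j\phi_j$. We write

$$\beta=\sum_{j=1}^p\gamma_j\phi_j+e,\qquad \omega_p=\sup_t|e(t)|,\qquad T=\{j>d:\gamma_j\ne0\}.$$

Model (1) becomes $Y=V\gamma+\varepsilon^*$, with $V_{ij}=\int X_i\phi_j$ and $\varepsilon_i^*=\varepsilon_i+\int X_ie$.

2.2. *The estimates.* Let $K_n(s,t)=n^{-1}\sum_iX_i(s)X_i(t)$. Put $\langle f,g\rangle_n=\iint K_n(s,t)f(s)g(t)\,ds\,dt$, with associated seminorm $\|\cdot\|_n$. The column $V_j$ has length $\sqrt n\,w_j$, where $w_j=\|\phi_j\|_n$. Define $J(\gamma)=\sum_jv_j|\gamma_j|$. Standardizing the columns, as JWZ do, amounts to taking $v_j=w_j$, and we use these weights until Section 4. The lasso and Dantzig fits are

$$\hat\gamma\in\arg\min_{\gamma'}\ \tfrac12\|Y-V\gamma'\|_2^2+\lambda\sqrt n\,J(\gamma'),\tag{3}$$

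$$\hat\gamma\in\arg\min_{\gamma'}\ J(\gamma')\quad\text{subject to}\quad|V_j^T(Y-V\gamma')|\le\lambda\sqrt n\,w_j\ \text{ for all }j.\tag{4}$$

In both cases $\hat\beta=\sum_j\hat\gamma_j\phi_j$, and any measurable choice of solution is allowed.

Theorem 1 of JWZ assumes that $\gamma$ has at most $S$ nonzero entries, that

$$|V_j^T\varepsilon^*|\le\lambda\sqrt n\,w_j\quad\text{for all }j,\tag{5}$$

and that the restricted isometry and orthogonality constants of the standardized $V$ satisfy $\delta_{2S}+\theta_{S,2S}<1$. The lasso needs a further condition, their (10). The conclusion is

$$|\hat\beta(t)-\beta(t)|\le C_{n,p}(t)\lambda\sqrt{S/n}+\omega_p.$$

In their Corollary 1, $C_{n,p}(t)$ is bounded by a multiple of $\sqrt p/(1-t)^2$. Consistency is obtained by assuming that the isometry condition persists as $p\to\infty$, which is their A-6.

PROPOSITION 1. *Suppose that $\int|X_i|\le M$ for all $i$ and that $w_d\ge m>0$. Then $\delta_{2S}+\theta_{S,2S}\ge2-4M^2/(mp)^2$ for every $S\ge1$.*

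In the setting of that corollary, $d=2$ and $X_i(t)\ge W>0$, so $w_2\ge W/4$. The isometry condition therefore fails whenever $p\ge8M/W$, and A-6 never holds.

**3. Theoretical results.** We first give a bound for fixed $n$ and $p$, and then derive rates of convergence.

3.1. *Nonasymptotic bounds.* We use two regularity conditions, with constants $M\ge1$ and $0<\alpha\le1$.

D-1 For all $s$ and $t$, $n^{-1}\sum_iX_i(t)^2\le M^2$ and $n^{-1}\sum_i\{X_i(s)-X_i(t)\}^2\le M^2|s-t|^{2\alpha}$.

D-2 $w_j\ge\|\phi_j\|_1/M$ for all $j$, and $|\langle\phi_{d-1},\phi_d\rangle_n|\le(1-1/M)w_{d-1}w_d$.

The isometry constants are replaced by a quantity that does not involve the grid. Let

$$\|f\|_-=\int_0^1\Big|\int_t^1f\Big|\,dt=\sup\Big\{\int fg:\ g(0)=0,\ g\text{ is 1-Lipschitz}\Big\}.$$

Define $H_n(\epsilon)$ as the smallest $H\in[1,\infty]$ such that

$$\|f\|_-\le\epsilon\|f\|_1+H\|f\|_n\quad\text{for all integrable }f,\tag{6}$$

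with $H_n(\epsilon)=\infty$ if no finite $H$ works. For example, (6) holds if each such $g$ is uniformly within $\epsilon$ of some $n^{-1/2}\sum_iu_iX_i$ with $\|u\|_2\le H$.

The noise enters through $Z_n=n^{-1/2}\sum_i\varepsilon_iX_i$ and $Z^*=n^{-1/2}\sum_i\varepsilon_i^*X_i$. We measure it in the norm

$$\|z\|_*=\|z\|_\infty+\sup_{s\ne t}|z(s)-z(t)|/|s-t|^{\alpha/2}.$$

THEOREM 1. *Suppose that D-1 and D-2 hold, that the points $0$, $1$ and $t_k$, $k\in T$, are at least $\Delta\le1/2$ apart, and that*

$$\gamma_{d-1}\gamma_d\ge0.\tag{7}$$

*Fix $B>0$. There are $\epsilon_0>0$ and $C<\infty$, depending only on $d,\Delta,M,\alpha$ and $B$, such that the following holds whenever $p\ge C$ and $H=H_n(\epsilon_0)<\infty$.*

*For the lasso, assume $\|Z^*\|_*\le B\lambda$ and put $\kappa=H^2\lambda/\sqrt n$. For the Dantzig selector, assume (5) and put $\kappa=H^{2+d/\alpha}\lambda/\sqrt n$. Then $\|\hat\beta-\beta\|_1\le C\kappa+\omega_p$. If $d\ge3$, then for every $0\le t<1$,*

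$$|\hat\beta(t)-\beta(t)|\le\frac{C\kappa}{1-t}+\omega_p.\tag{8}$$

*If $d=2$, then (8) holds after adding to its right-hand side*

$$C\min\Big\{\frac{\kappa}{\min_{k\in T}|t-t_k|},\ \sqrt{\kappa J(\gamma)}\Big\}.\tag{9}$$

The term (9) is zero if $T$ is empty. The constants do not depend on $p$ or on the sizes of the $\gamma_j$. The predictors need only resolve one fixed accuracy $\epsilon_0$, so sufficiently rich designs of finite rank are covered. The next result shows that $\lambda$ needs no factor of $\sqrt{\log p}$.

THEOREM 2. *Under D-1 and D-2 there is $C'=C'(M,\alpha)$ with the following property. If $x\geq0$ and $\lambda\ge C'\{\sigma(1+\sqrt x)+\sqrt n\,\omega_p\}$, then both (5) and $\|Z^*\|_*\le\lambda$ hold with probability at least $1-e^{-x}$. For the smallest such $\lambda$, the quantity $\kappa$ in Theorem 1 is a multiple of $\sigma(1+\sqrt x)/\sqrt n+\omega_p$, with a factor depending only on $H$, $d$, $M$ and $\alpha$.*

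3.2. *Rates of convergence.* Let $\mathcal S$ be the class of splines

$$\beta(t)=\sum_{i=0}^{d-1}c_i\frac{t^i}{i!}+\sum_kc_k'\frac{(t-\tau_k)_+^{d-1}}{(d-1)!}$$

whose coefficients are bounded by a fixed constant and whose knots are at least $2\Delta$ from each other and from $0$ and $1$. Let $\mathcal S^+$ be the subclass with $c_{d-2}c_{d-1}\ge0$. The estimates use no knowledge of these classes.

We use the following conditions on the predictors.

B-1 D-1 holds for all large $n$ with fixed $M$ and $\alpha$, and $K_n\to K$ pointwise.

B-2 $\iint K\,d\rho\,d\rho>0$ for every finite signed measure $\rho$ on $[0,1]$ that is not a multiple of the point mass at $0$.

B-3 Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$. For each $\tau\in(0,1)$, the set $\mathcal D_\tau$ of functions in $\mathcal H$ that are differentiable at $\tau$ is dense in $\mathcal H$, and $|g'(\tau)|$ is unbounded on $\{g\in\mathcal D_\tau:\|g\|_\infty\le1\}$.

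B-2 is an identifiability condition; the exception at $0$ admits Brownian motion. B-3 is used only at the knots of a piecewise linear $\beta$. None of the three is a quantitative restriction on ill-posedness. Let $\operatorname{dist}(t)$ be the distance from $t$ to the nearest knot, or $1$ if there is none.

THEOREM 3. *Suppose that B-1 and B-2 hold, and let $\pi>0$. Use the lasso with any fixed $\lambda>0$, or the Dantzig selector with a fixed and sufficiently large $\lambda$. There is $x<\infty$ such that, for all large $n$, all $p\ge\sqrt n$ and all $\beta\in\mathcal S^+$, the following holds with probability at least $1-\pi$. For every $t<1$,*

$$(1-t)|\hat\beta(t)-\beta(t)|\le\begin{cases}xn^{-1/2},&d\ge3,\\ xn^{-1/2}/\{\operatorname{dist}(t)+n^{-1/4}\},&d=2.\end{cases}$$

For $d=2$ this gives $n^{-1/2}$ at each fixed point other than a knot, and $n^{-1/4}$ at the knots. The next theorem removes that loss for the lasso.

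THEOREM 4. *Let $d=2$, suppose that B-1 to B-3 hold, and use the lasso with any fixed $\lambda>0$. For every $\pi>0$ there is $x<\infty$ such that, for all large $n$, all $p\ge\sqrt n$ and all $\beta\in\mathcal S^+$, both of the following hold with probability at least $1-\pi$:*

(i) $\sup_{0\le t<1}(1-t)|\hat\beta(t)-\beta(t)|\le xn^{-1/2}$;

(ii) *for each knot, the nonzero $\hat\gamma_j$ with $t_j$ within $1/x$ of that knot occupy at most two adjacent indices.*

The rate cannot be improved, because the data distributions under $\beta=0$ and $\beta=n^{-1/2}$ have bounded Kullback–Leibler divergence. Separation of the knots is also needed for uniformity. The tent $(n^{-1/4}-|t-1/2|)_+$ has $\|\cdot\|_n\le Mn^{-1/2}$, so without separation no estimate can beat $n^{-1/4}$.

Finally, the sign condition is necessary when $d=2$.

THEOREM 5. *Let $d=2$, suppose that B-1 and B-2 hold, and fix $\beta\in\mathcal S$ with $\beta(0)\beta'(0)<0$. Use the lasso with $p\ge\sqrt n$, $\liminf\lambda_n>0$ and $\lambda_n=o(\sqrt n)$. There is $c>0$ such that*

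$$P\big\{|\hat\beta(0)-\beta(0)|\ge c(\lambda_n/\sqrt n)^{1/3}\big\}\to1.$$

Thus for $\beta(t)=1-t$ the error at $0$ is at least of order $n^{-1/6}$. The rate $\sqrt{\log n/n}$ that JWZ derive at $t=0$ under A-6 does not hold in general without that assumption.

Our conditions are satisfied by the usual random predictors.

COROLLARY 1. *Let the $X_i$ be independent copies of a process $X$, independent of the errors, whose $\alpha$-Hölder norm has a finite second moment. Suppose that*

$$EX(s)X(t)=\mu(s)\mu(t)+\int(e^{iys}-b)(e^{-iyt}-b)\,F(dy).$$

*Here $\mu$ is differentiable, $b\in\{0,1\}$, and $F$ is a symmetric measure with a nonzero absolutely continuous part. It is finite if $b=0$, and integrates $\min(1,y^2)$ if $b=1$. Then B-1 to B-3 hold almost surely. Hence, for every $d\ge2$, $\beta\in\mathcal S^+$, $a>0$, fixed $\lambda>0$ and $p\ge\sqrt n$, the lasso fit satisfies*

$$\sup_{0\le t\le1-a}|\hat\beta(t)-\beta(t)|=O_P(n^{-1/2}).$$

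This covers Brownian and fractional Brownian motion. It also covers Gaussian processes with Ornstein–Uhlenbeck, Matérn or squared exponential covariance, each with any differentiable Hölder mean.

**4. Extensions.** We consider two changes to the penalty.

4.1. *Flat weights.* The sign condition arises from penalizing the polynomial part of the fit. The factor $1-t$ arises because $w_j$ is small near $t=1$. Both disappear if $J$ uses the flat weights $v_j=1\{j>d\}$, with the constraints in (4) unchanged. The lasso fit is then functional trend filtering [Ferraccioli, Casa and Stefanucci (2023)].

THEOREM 6. *With flat weights, Theorems 1–4 and Corollary 1 hold without (7), with $\mathcal S$ in place of $\mathcal S^+$, with $1$ in place of $1-t$, and for all $t\in[0,1]$. In particular, under B-1 to B-3 the lasso with any fixed $\lambda>0$ attains the minimax sup-norm rate $n^{-1/2}$ over $\mathcal S$, for every $d\ge2$.*

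4.2. *Penalizing the zeroth derivative as well.* To encourage regions where the fit is zero, JWZ also penalize $\beta$ itself, but give no theory for this case. Suppose that $\varpi\|\sum_j\gamma_j\phi_j\|_1$ is added to $J(\gamma)$. The quantity $D(h)$ of Appendix A then changes by at most $\varpi\|f\|_1\le C\varpi N$, which (A.3) absorbs when $\varpi$ is small. Theorems 1–3 therefore remain valid for $0\le\varpi\le\varpi_0(d,\Delta,M)$.

**5. Discussion.** Later work on interpretable functional regression has largely concerned other estimates and smoothness classes, for which the rates are nonparametric [Zhou, Wang and Wang (2013), Lin et al. (2017)]. Koltchinskii and Minsker (2014) prove oracle inequalities for the prediction error of a continuous lasso. For directly observed signals, Guntuboyina et al. (2020) and Ortelli and van de Geer (2021) obtain nearly parametric mean squared error for trend filtering. In inverse regression, Boysen, Bruns and Munk (2009) and Frick, Hohage and Munk (2014) obtain root-$n$ estimates of change points by nonconvex least squares over piecewise parametric functions.

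The closest work concerns the recovery of spikes, which here are the knots. The proof of Theorem 1 borrows the quadratically decaying dual certificate, and the division into near and far regions, from Candès and Fernandez-Granda (2013) and Azaïs, de Castro and Gamboa (2015). Their bounds control the second moment of the displacement of a spike, and so allow it to spread over the square root of the noise level. The idea that injectivity can replace a source condition is due, for $\ell^1$ sequence spaces, to Flemming and Gerth (2018). Inequality (6) is of Ehrling type. In mixture models, Zhang and Volgushev (2026) obtain a parametric rate for the density of the nonparametric maximum likelihood estimate, and the slower rate of overfitted mixtures for the mixing distribution.

Duval and Peyré (2015) prove that spikes do not split, and that the error is linear in the noise, under a nondegenerate source condition. This condition restricts the kernel and the signal jointly. Their observation that strict curvature of the certificate leaves two adjacent grid points is used in Appendix D. What is new in Theorem 4 is that the curvature at the true knots is proved and not assumed. It is nonzero almost surely in the limit, for every configuration of knots, and this gives the parametric rate.

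Some questions remain. We treat the grid basis with $d\ge2$, and not an arbitrary basis or $d=1$. Theorem 4 is asymptotic and gives no explicit constant. For the Dantzig selector with $d=2$ we obtain only $n^{-1/4}$ at the knots.

## APPENDIX A: PROOFS OF PROPOSITION 1 AND THEOREM 1

Appendices A–D treat standardized and flat weights together, and so also prove Theorem 6. Put $\Psi(t)=1/(1-t)$ for standardized weights and $\Psi(t)=1$ for flat weights. In this appendix $c$ and $C$ are positive constants depending only on $d,\Delta$ and $M$, and after Lemma 1 also on $\alpha$ and $B$.

Write $\partial u_j=p(u_j-u_{j+1})$, and let $\phi_{j,0}=p1_{R_j}$. From (2), for $k\ge1$,

$$\partial\phi_{j,k}=\phi_{j,k-1},\qquad0\le\phi_{j,k}\le1,\qquad\|\phi_{j,k}\|_1\ge(1-t_j)^k/k!.\tag{A.1}$$

Since $\phi_j$ is nondecreasing, $\phi_j(t)\le\|\phi_j\|_1/(1-t)$. We also use the discrete Taylor bound, valid in any normed space:

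$$\|u_j-u_k+(t_j-t_k)\partial u_{k'}\|\le(t_j-t_k)^2\max_i\|\partial^2u_i\|,\qquad k'\in\{k-1,k\}.\tag{A.2}$$

PROOF OF PROPOSITION 1. By (A.1), $\|\phi_d-\phi_{d+1}\|_n\le M/p$. The corresponding standardized columns are therefore within $2M/(mp)$ of each other, and their inner product is at least $1-2M^2/(mp)^2$. By definition, $\delta_{2S}$ and $\theta_{S,2S}$ are each at least the inner product of any two distinct standardized columns. □

Now assume D-1 and D-2. Write $K_ng(t)=\int K_n(s,t)g(s)\,ds$. By D-1, $\|g\|_n\le M\|g\|_1$. Also, both the supremum norm and the $\alpha$-Hölder constant of $K_ng$ are at most $M\|g\|_n$. Hence $w_j\le M$ for all $j$, and D-2 gives $w_j\ge c$ when $t_j\le1-\Delta/2$.

Let $r\le\Delta/4$ be a small constant, chosen below, and let $p\ge4d/r$. For $k\in T\cup\{d\}$ put $I_k=\{j\ge d:|t_j-t_k|\le r\}$. These sets are disjoint. Call the remaining indices $j>d$ *far*. Define

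$$G_j=\begin{cases}0,&j<d,\\ t_j-t_d,&j\in I_d,\\ (t_j-t_k)^2,&j\in I_k,\ k\in T,\\ v_j,&j\text{ far}.\end{cases}$$

For $h\in\mathbb R^p$ put

$$f=\sum_jh_j\phi_j,\qquad N=\|f\|_-+\sum_jG_j|h_j|,\qquad D(h)=\sqrt n\{J(\gamma+h/\sqrt n)-J(\gamma)\}.$$

Let $b(h)=2v_{d-1}|h_{d-1}|$ if (7) fails, and $b(h)=0$ otherwise. With flat weights $b(h)$ is always zero.

LEMMA 1. *For a suitable $r=r(d,\Delta,M)$, all $p\ge C$ and all $h$,*

$$D(h)\ge cN-C\|f\|_--b(h),\tag{A.3}$$

$$\|f\|_1\le CN,\qquad|f(t)|\le CN\Psi(t)+\Sigma(t).\tag{A.4}$$

*Here $\Sigma=0$ if $d\ge3$, and for $d=2$*

$$\Sigma(t)=\sum_{k\in T}\sum_{j\in I_k}|h_j|\,|t_j-t_k|\,1\{|t-t_k|\le|t_j-t_k|\}.$$

PROOF. *Step 1: the weights near $k\in T\cup\{d\}$.* Put $u_j=\langle\phi_k,\phi_{j,d}\rangle_n/w_k$. Then $u_k=w_k$, $u_j\le w_j$ for $j\ge d$, and $|\partial^2u_j|\le M$. With $m_k=\partial u_{k-1}$ and $x=t_j-t_k$, (A.2) gives, for standardized weights,

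$$v_j\ge v_k-m_kx-Mx^2,\qquad j\in I_k.\tag{A.5}$$

Here $|m_k|\le M$. By D-2, $m_d=\langle\phi_d,\phi_{d-1}\rangle_n/w_d\le(1-1/M)w_{d-1}$. For flat weights and $k\in T$, (A.5) holds with $m_k=0$.

*Step 2: a certificate.* For $k\in T$ let $P_k(x)=\operatorname{sgn}(\gamma_k)(v_k-m_kx-2Mx^2)$. For small $r$ the bracket is positive on $|x|\le r$. Hence $|P_k(t_j-t_k)|\le v_j-MG_j$ on $I_k$.

Let $s=\operatorname{sgn}\gamma_d$. For $j\le d$ put $a_j=v_j\operatorname{sgn}\gamma_j$, except that $a_{d-1}=sv_{d-1}$ when $s\ne0$. Define

$$P_d(x)=a_d+\sum_{i=1}^{d-1}\frac{(-1)^i}{i!}\,a_{d-i}\prod_{l=0}^{i-1}(x+l/p).$$

This is Newton's backward formula, so the sequence $P_d(t_j-t_d)$ satisfies $\partial^{d-j}P_d(t_j-t_d)=a_j$ for $j\le d$. For $1/p\le x\le r$ we have $P_d(x)=a_d-a_{d-1}x+O(x^2)$.

We claim that $|P_d(x)|\le v_j-cx$ for $x=t_j-t_d$ and $j\in I_d$, if $r$ is small. With flat weights, $P_d=0$. With standardized weights and $s=0$, we have $|P_d(x)|\le Cx$ and $v_j\ge c$. With standardized weights and $s\ne0$, (A.5) gives $v_j-|P_d(x)|\ge w_{d-1}x/M-Cx^2$. The claim follows in each case.

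Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. Put

$$\zeta(t)=\sum_{k\in T\cup\{d\}}P_k(t-t_k)\,\chi\{(t-t_k)/r\},\qquad a_j=\zeta(t_j)\quad(j>d).$$

Then $|a_j|\le v_j-cG_j$ for all $j$. Whenever $\gamma_j\ne0$ we have $G_j=0$ and $a_j=v_j\operatorname{sgn}\gamma_j$, except for $j=d-1$ when (7) fails. The subgradient inequality, applied to each coordinate, now gives

$$D(h)\ge\sum_ja_jh_j+c\sum_jG_j|h_j|-b(h).$$

Let $g$ be the step function with value $g_l=\partial^d\zeta(t_l)$ on $R_l$. Since $\zeta$ vanishes on $[1,\infty)$, (A.1) and induction on $k$ give $\int\phi_{j,k}\,g=\partial^{d-k}\zeta(t_j)$ for $0\le k\le d$. Hence $\int\phi_jg=a_j$ for every $j$, and $\sum_ja_jh_j=\int fg$.

Near $0$ the function $\zeta$ is a polynomial of degree less than $d$, so $g_1=0$. Also $|g_l-g_{l-1}|\le C/p$. With $F(t)=\int_t^1f$, summation by parts gives $|\int fg|\le Cp^{-1}\sum_l|F(t_l)|$. Since $F$ is linear on $R_l$, we have $|F(t_l)|\le4p\int_{R_l}|F|$. Thus $|\int fg|\le C\|f\|_-$, which proves (A.3).

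*Step 3: reconstruction.* Define

$$\xi_j=\begin{cases}0,&j<d,\\ \phi_j-\phi_d,&j\in I_d,\\ \phi_j-\phi_k+(t_j-t_k)\phi_{k,d-1},&j\in I_k,\ k\in T,\\ \phi_j,&j\text{ far}.\end{cases}$$

By (A.1), (A.2) and D-2, $\|\xi_j\|_1\le CG_j$ and $|\xi_j(t)|\le CG_j\Psi(t)$. The only exception is the pointwise bound when $d=2$ and $j\in I_k$, $k\in T$. There (2) gives $p\xi_j=(l-j+1)_+-(l-j+1)1\{l\ge k\}$ on $R_l$. So in that case $|\xi_j(t)|\le|t_j-t_k|\,1\{|t-t_k|\le|t_j-t_k|\}$.

The function $f_0=f-\sum_jh_j\xi_j$ is a combination of $\phi_1,\dots,\phi_d$ and of $\phi_k,\phi_{k,d-1}$ for $k\in T$. The knots divide $[0,1]$ into intervals $I$ of length at least $\Delta$. On each one, $f_0=P(t_l)$ on $R_l$ for a polynomial $P$ of degree less than $d$.

By equivalence of norms on polynomials, $\sup_I|f_0-P|\le Cp^{-1}\sup_I|P|$. For the same reason, every antiderivative of $P$ has $L_1(I)$ norm at least $c\sup_I|P|$. Hence $\|f_0\|_-\ge(c-C/p)\sup_I|P|$. For $p\ge C$ we conclude that

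$$\|f_0\|_\infty\le C\|f_0\|_-\le C(\|f\|_-+\|f-f_0\|_1)\le CN.$$

This proves (A.4). □

PROOF OF THEOREM 1. Let $\hat h=\sqrt n(\hat\gamma-\gamma)$. It suffices to prove that, at $h=\hat h$,

$$N\le C\sqrt n\,\kappa\qquad\text{and}\qquad D(h)\le CN.\tag{A.6}$$

Indeed, $\hat\beta-\beta=f/\sqrt n-e$, so (A.4) then gives the $L_1$ bound and (8). For $d=2$, clearly $\Sigma(t)\le N/\min_k|t-t_k|$. Moreover,

$$\sum_{k\in T}\sum_{j\in I_k}|h_j|\le C\sqrt n\{J(\hat\gamma)+J(\gamma)\}\le C\{N+\sqrt nJ(\gamma)\}.$$

The Cauchy–Schwarz inequality therefore gives $\Sigma(t)\le CN+C\{N\sqrt nJ(\gamma)\}^{1/2}$, and (9) follows.

*The lasso.* Up to a constant, the objective (3) at $\gamma+h/\sqrt n$ equals

$$L(h)=\tfrac12\|f\|_n^2-\int fZ^*+\lambda D(h).$$

Let $\|z\|_*\le1$, and let $\delta\le r$ be the reciprocal of an integer. Let $g$ be the piecewise linear function through $(0,0)$ and the points $(i\delta,z(i\delta))$, $i\ge1$. Then $|\int fg|\le2\delta^{-1}\|f\|_-$. On $[\delta,1]$ we have $|z-g|\le\delta^{\alpha/2}$. On $[0,\delta]$ we have $|z-g|\le2$, and $|f|\le CN$ by (A.4). Hence

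$$\Big|\int fz\Big|\le C\delta^{\alpha/2}N+2\delta^{-1}\|f\|_-.$$

Apply this to $z=Z^*/(B\lambda)$ with $\delta$ small, and use (A.3). This gives

$$L(h)\ge\tfrac12\|f\|_n^2+\lambda\{cN-C\|f\|_--b(h)\}.$$

By (6) and (A.4), $\|f\|_-\le C\epsilon_0N+H\|f\|_n$. Take $\epsilon_0$ small and minimize over $\|f\|_n$. For every $h$ we obtain

$$L(h)\ge c\lambda N-C\lambda^2H^2-\lambda b(h).\tag{A.7}$$

Since $L(\hat h)\le L(0)=0$ and $b=0$, we get $N\le CH^2\lambda$. Also $D(\hat h)\le\lambda^{-1}\int fZ^*\le B\|f\|_1\le CN$. This is (A.6).

*The Dantzig selector.* By (5), $\gamma$ is feasible, so $D(\hat h)\le0$. Then (A.3), (A.4) and (6), with $\epsilon_0$ small, give $\|f\|_1\le CN\le CH\|f\|_n$. Feasibility of both $\gamma$ and $\hat\gamma$ gives $|\int\phi_jK_nf|\le2M\lambda$ for all $j$.

Fix $l$ and $0<\delta\le1$. Let $q$ be the probability density whose value on $R_i$ is proportional to $\chi\{(t_i-t_l)/\delta\}$. Before normalization, its integral is at least $c(\delta+1/p)$. Its first $d$ coefficients in the basis $\phi_j$ are at most $C\delta^{1-d}$ in absolute value. At most $2p\delta+d+1$ of the others are nonzero, and each is at most $Cp^{-1}\delta^{-d}$. After normalization the coefficients therefore have $\ell_1$ norm at most $C\delta^{-d}$, and $|\int qK_nf|\le C\lambda\delta^{-d}$.

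By Hölder continuity, the average of $K_nf$ over $R_l$ differs from $\int qK_nf$ by at most $M\delta^\alpha\|f\|_n$. Since $f$ is constant on each $R_l$,

$$\|f\|_n^2=\int fK_nf\le C_1H\|f\|_n\big(\lambda\delta^{-d}+\delta^\alpha\|f\|_n\big)$$

for a constant $C_1\ge1$. Taking $\delta^\alpha=1/(2C_1H)$ gives $\|f\|_n\le CH^{1+d/\alpha}\lambda$, and (A.6) follows. □

## APPENDIX B: PROOF OF THEOREM 2

Let $A_k=\max_{1\le i\le2^k}|Z_n(i2^{-k})-Z_n((i-1)2^{-k})|$. The usual dyadic decomposition of an interval gives

$$\|Z_n\|_*\le|Z_n(0)|+C\sum_{k\ge0}2^{k\alpha/2}A_k.$$

By D-1 and the Gaussian maximal inequality, $EA_k\le C\sigma M2^{-k\alpha}\sqrt{k+1}$. Hence $E\|Z_n\|_*\le C\sigma M$.

By the Cauchy–Schwarz inequality, $\|Z_n\|_*$ is a $2M$-Lipschitz function of $\varepsilon$. Gaussian concentration then gives

$$P\{\|Z_n\|_*>\sigma M(C+2\sqrt{2x})\}\le e^{-x}.\tag{B.1}$$

Next, $Z^*-Z_n=\sqrt nK_ne$, so

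$$\|Z^*-Z_n\|_*\le2M^2\sqrt n\,\omega_p.\tag{B.2}$$

Finally, D-2 gives $|V_j^T\varepsilon^*|=\sqrt n|\int\phi_jZ^*|\le\sqrt n\,Mw_j\|Z^*\|_\infty$. So both required conditions hold when $M\|Z^*\|_*\le\lambda$. □

## APPENDIX C: PROOF OF THEOREM 3

LEMMA 2. *Under B-1 and B-2, $\limsup_nH_n(\epsilon)<\infty$ for every $\epsilon>0$. After enlarging $M$, D-2 holds for all large $n$ and $p$.*

PROOF. By equicontinuity, $K_n\to K$ uniformly. Suppose that $\|f_n\|_1=1$ and $\|f_n\|_n\to0$ along a subsequence. Any weak-* limit $\rho$ of the measures $f_n\,dt$ satisfies $\iint K\,d\rho\,d\rho=0$, and so is concentrated at $0$.

The 1-Lipschitz functions vanishing at $0$ form a compact subset of $C[0,1]$, so $\|f_n\|_-\to0$. If $H_n(\epsilon)$ were unbounded, (6) would provide such a sequence with $\|f_n\|_->\epsilon$, a contradiction.

Each density $\phi_j/\|\phi_j\|_1$ is nondecreasing, so it gives mass at least $1/2$ to $[1/2,1]$. No weak limit of such densities is concentrated at $0$, which proves the first part of D-2.

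As $p\to\infty$, the functions $\phi_{d-1}$ and $\phi_d$ converge uniformly to two linearly independent monomials. By B-2 the Cauchy–Schwarz inequality is strict for the limits, which proves the second part. □

For $\beta\in\mathcal S$, put $\gamma_{i+1}=c_i$ for $i<d$, and $\gamma_j=c_k'$ when $\tau_k\in R_j$. Set the other entries to zero. By (2), $\omega_p\le C/p\le Cn^{-1/2}$. For large $p$ the separation condition of Theorem 1 holds, $J(\gamma)$ is bounded, and (7) holds on $\mathcal S^+$.

By (B.1) and (B.2), $\|Z^*\|_*$ is at most a constant $C_\pi$ with probability at least $1-\pi$. For the lasso, apply Theorem 1 with $B=C_\pi/\lambda$. For the Dantzig selector, take $\lambda\ge MC_\pi$. In both cases Lemma 2 gives $\kappa\le Cn^{-1/2}$. Each $t_k$ is within $n^{-1/2}$ of the corresponding knot, so (8) and (9) give the result. □

## APPENDIX D: PROOF OF THEOREM 4

Call a fit *$x$-bad* if (i) or (ii) fails. Suppose that the theorem is false. Then along a subsequence there are $p_n\ge\sqrt n$, splines $\beta_n$, numbers $x_n\to\infty$ and $\pi>0$ such that the fit is $x_n$-bad with probability at least $2\pi$.

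We may assume that the $\beta_n$ have a common number of knots and that these converge. Their limits, the *limit knots*, lie in $(0,1)$. By (B.1), choose $B$ so that $P(\|Z_n\|_*>B)\le\pi$ for all large $n$.

By B-1 and (B.1), $Z_n$ converges weakly in $C[0,1]$ to a centered Gaussian process $Z$ with covariance $\sigma^2K$. Write $K_t=K(\cdot,t)$ and $K\rho=\int K_t\,d\rho(t)$. Unmarked norms and inner products are those of $\mathcal H$.

*Step 1: a monotone limit.* Let $\Gamma_n$ be the set of pairs $(z,\rho)$ with $z=Z_n$ and $d\rho=\sqrt n(\hat\beta-\beta_n)\,dt$. Here $\varepsilon$ ranges over all vectors with $\|Z_n\|_*\le B$, and $\hat\beta$ ranges over all lasso solutions.

By Theorem 1, the total variations of these measures are bounded by a constant. So all $\Gamma_n$ lie in one compact metric space, with uniform convergence for $z$ and weak-* convergence for $\rho$. By the Blaschke selection theorem, we may assume that their closures converge in Hausdorff distance to a compact set $\Gamma$.

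For $(z,\rho)\in\Gamma_n$ put $U_n=z-K_n\rho$. The optimality condition for (3) says that $\int\phi_jU_n$ is a subgradient of $\lambda v_j|\cdot|$ at $\hat\gamma_j$. Subgradients are monotone, so $\int(U_n-U_n')\,d(\rho-\rho')\ge0$ for any two pairs in $\Gamma_n$. Passing to the limit,

$$\|K(\rho'-\rho)\|^2\le\int(z'-z)\,d(\rho'-\rho)\qquad\text{for }(z,\rho),(z',\rho')\in\Gamma.\tag{D.1}$$

*Step 2: slack functions.* For $s=\pm1$ and $j>2$, put $Q^s_{n,j}=\lambda v_j-s\int\phi_jU_n$. This is nonnegative, and it is zero if $s\hat\gamma_j>0$.

Let $\Phi(t)=\int_t^1(u-t)K_u\,du\in\mathcal H$, so that $\Phi''(t)=K_t$. Put $v(t)=\|\Phi(t)\|$ for standardized weights and $v(t)=1$ for flat weights. By B-2, $v$ is positive and twice continuously differentiable on $[0,1)$. For $(z,\rho)\in\Gamma$ put

$$Q^s(t)=\lambda v(t)-s\int_t^1(u-t)\{z(u)-K\rho(u)\}\,du.$$

If pairs from $\Gamma_n$ converge to $(z,\rho)$ and $t_j\to t\in(0,1)$, then

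$$Q^s_{n,j}\to Q^s(t),\qquad\partial^2Q^s_{n,j}\to(Q^s)''(t).\tag{D.2}$$

For the integral term, this follows from (A.1) and the uniform convergence of $U_n$. For the standardized weights, use the identities

$$\partial^2(w_j^2)=2\langle\phi_{j+1},\phi_{j,0}\rangle_n+\|\phi_{j,1}\|_n^2+\|\phi_{j+1,1}\|_n^2=2w_{j+1}\partial^2w_j+(\partial w_j)^2+(\partial w_{j+1})^2$$

and $(w_j+w_{j+1})\partial w_j=\langle\phi_j+\phi_{j+1},\phi_{j,1}\rangle_n$. They show in turn that $\partial w_j\to-v'(t)$ and $\partial^2w_j\to v''(t)$. In particular, $Q^s\ge0$ on $(0,1)$.

Call $(z,\rho)\in\Gamma$ *degenerate* if $Q^s(\tau)=(Q^s)''(\tau)=0$ for some sign $s$ and some limit knot $\tau$. The degenerate pairs form a compact set. Let $E$ be its projection on the first coordinate.

*Step 3: bad fits accumulate only at degenerate pairs.* Suppose that pairs from $\Gamma_n$ converge to a nondegenerate pair, and fix a limit knot $\tau$. Since $Q^1+Q^{-1}=2\lambda v>0$, there is a sign $s$ with $Q^{-s}(\tau)>0$. Since $Q^s\ge0$, either $Q^s(\tau)>0$, or $Q^s(\tau)=0$ and $(Q^s)''(\tau)>0$.

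By (D.2) there is a small $\delta>0$ such that the following holds on the window $|t_j-\tau|\le3\delta$ for all large $n$. The sequence $Q^{-s}_{n,j}$ is positive. The sequence $Q^s_{n,j}$ is either positive or strictly convex, and any zeros it has approach $\tau$.

A nonnegative strictly convex sequence has at most two zeros, and they are adjacent. So on this window $\hat\gamma$ has at most two nonzero entries, which are adjacent and have sign $s$. This gives (ii).

Let $f=\sqrt n\sum_j(\hat\gamma_j-\gamma_j)\phi_j$, and view its values as a sequence in $l$. On the window it has at most three kinks, all approaching $\tau$: the true one and the fitted ones. To their left and right, $f$ coincides with affine functions $\ell_-$ and $\ell_+$. By Theorem 1, $f$ is bounded on $\delta\le|t-\tau|\le2\delta$. Hence $\ell_-$ and $\ell_+$ are bounded on the whole window, uniformly in $n$.

The true kink cannot lie strictly between two adjacent kinks, so it is the first or the last. Suppose that it is the first and that $s=1$; the other cases are symmetric. Then $f$ is convex from the first kink onward. Between the first and last kinks it lies above $\ell_+$ and below the larger of its values at those two kinks. These are values of $\ell_-$ and $\ell_+$, so $f$ is bounded on the window.

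Outside the windows, Theorem 1 bounds $|f|/\Psi$. The fits are therefore not $x_n$-bad for large $n$.

Let $E^\epsilon$ be the closed $\epsilon$-neighborhood of $E$ in $C[0,1]$. By compactness and what we have just shown, for large $n$ every $x_n$-bad pair in $\Gamma_n$ has $z\in E^\epsilon$. Hence

$$\pi\le\limsup_nP(Z_n\in E^\epsilon)\le P(Z\in E^\epsilon).$$

Letting $\epsilon\to0$ gives $P(Z\in E)\ge\pi$. We finish by showing that $P(Z\in E)=0$.

*Step 4: a consequence of degeneracy.* There are finitely many choices of $\tau$ and $s$. Fix one, and let $E$ now refer to that choice only. For small $\delta\ne0$ define

$$T_\delta g=\frac6\delta\int_0^1(1-u)\{g(\tau+u\delta)-g(\tau)\}\,du,$$

and let $\psi_\delta$ represent $T_\delta$ on $\mathcal H$. If $g$ is differentiable at $\tau$, then $T_\delta g\to g'(\tau)$ as $\delta\to0$.

We can write $v''=g_0+g_1$, where $g_0\in\mathcal H$ and $g_1$ is differentiable at $\tau$. For flat weights both are zero. For standardized weights,

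$$v''(t)=\langle\Phi(t)/v(t),K_t\rangle+\{\|\Phi'(t)\|^2-v'(t)^2\}/v(t),$$

and we take $g_0=\Phi(\tau)/v(\tau)$. The last term above is continuously differentiable. The remaining part of $g_1$ is $\langle\Phi(t)/v(t)-g_0,K_t\rangle$. It is differentiable at $\tau$, because its first factor is differentiable and vanishes there, and its second factor is continuous.

At a degenerate pair, $Q^s$ and its first two derivatives vanish at $\tau$. Taylor's formula gives $0\le Q^s(\tau+\delta)=\delta^3\,T_\delta\{(Q^s)''\}/6$. Since $(Q^s)''=\lambda v''-sz+sK\rho$, this says that

$$\operatorname{sgn}(\delta)\big\{sT_\delta z-\langle\lambda g_0+sK\rho,\psi_\delta\rangle-\lambda T_\delta g_1\big\}\le0\quad\text{for all small }\delta\ne0.\tag{D.3}$$

*Step 5: the case where $\|\psi_\delta\|$ is unbounded as $\delta\to0$.* Choose $\delta_i\to0$ with $\|\psi_{\delta_i}\|\to\infty$. The unit vectors $\psi_{\delta_i}/\|\psi_{\delta_i}\|$ tend weakly to zero, since their inner products with each element of the dense set $\mathcal D_\tau$ do. Passing to a subsequence, the $N(0,\sigma^2)$ variables

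$$W_i=s\operatorname{sgn}(\delta_i)\,T_{\delta_i}Z/\|\psi_{\delta_i}\|$$

have pairwise correlations at most $1/2$. By Slepian's comparison with an equicorrelated sequence, $\sup_iW_i=\infty$ almost surely. But (D.3) shows that $\sup_iW_i<\infty$ when $Z\in E$. Hence $P(Z\in E)=0$.

*Step 6: the case where $\|\psi_\delta\|$ is bounded as $\delta\to0$.* By density of $\mathcal D_\tau$, $\psi_\delta$ converges weakly to some $\psi\in\mathcal H$ with $\langle\psi,g\rangle=g'(\tau)$ on $\mathcal D_\tau$. By B-3, $\psi$ is not of the form $K\rho$ for any finite signed measure $\rho$. In particular, $\psi\ne0$.

By Mazur's lemma, there are convex combinations $T_i^+$ of $\{T_\delta:0<\delta<1/i\}$, and $T_i^-$ of $\{T_\delta:-1/i<\delta<0\}$, whose representers are within $2^{-i}$ of $\psi$. Let $\mathcal L$ be the Borel linear space of all $z\in C[0,1]$ for which $T_i^+z$ and $T_i^-z$ converge to a common limit $\ell(z)$. Then $P(Z\in\mathcal L)=1$. Also $\mathcal H\subset\mathcal L$, and $\ell(g)=\langle\psi,g\rangle$ on $\mathcal H$.

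If $(z,\rho)$ is degenerate and $z\in\mathcal L$, then (D.3), applied on both sides of $\delta=0$, gives

$$\ell(z)-\langle K\rho,\psi\rangle=s\lambda\{\langle g_0,\psi\rangle+g_1'(\tau)\}.\tag{D.4}$$

The right-hand side does not depend on the pair. Suppose that $(z+u\psi,\rho')$ is also degenerate, and put $g=K(\rho'-\rho)$. By (D.4), $\langle g,\psi\rangle=u\|\psi\|^2$. By (D.1), $\|g\|^2\le u\langle g,\psi\rangle$. Hence $\|g-u\psi\|^2\le0$, so $u\psi=K(\rho'-\rho)$. This forces $u=0$.

The translates $(E\cap\mathcal L)+u\psi$, $u\in\mathbb R$, are therefore disjoint. By the Cameron–Martin theorem, translation by an element of $\mathcal H$ preserves the null sets of the law of $Z$. Uncountably many disjoint sets cannot all have positive probability, so $P(Z\in E)=0$. This contradicts Step 3. □

## APPENDIX E: PROOF OF THEOREM 5

Choose $\gamma$ as in Appendix C, so that $\gamma_1=\beta(0)$ and $\gamma_2=\beta'(0)$. Work on the event $\|Z^*\|_*\le B\lambda$, whose probability is arbitrarily close to one for large $B$. Below, $c$ and $C$ may depend on $\beta$ but not on $B$, while $C_B$ may depend on both.

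For small $x=t_j-t_2>0$, define $\gamma'$ by $\gamma_1'=\gamma_1+\gamma_2x$, $\gamma_2'=0$ and $\gamma_j'=\gamma_2$, leaving the other entries unchanged. The step function changes by $\gamma_2\xi$, where $\xi=\phi_j-\phi_2+x\phi_1$. By (A.2), $\|\xi\|_1\le x^2$. By D-2,

$$w_j\le\|\phi_2-x\phi_1\|_n+Mx^2\le w_2+(1-1/M)w_1x+Cx^2.$$

Since $\gamma_1\gamma_2<0$,

$$J(\gamma')-J(\gamma)=|\gamma_2|(w_j-w_2-xw_1)\le-cx.$$

With $h'=\sqrt n(\gamma'-\gamma)$, it follows that

$$L(\hat h)\le L(h')\le Cnx^4+C_B\lambda\sqrt n\,x^2-c\lambda\sqrt n\,x.$$

Put $x_0=c_1(\lambda/\sqrt n)^{1/3}$ with $c_1$ small. Since $px_0\to\infty$, we can take $x\in[x_0/2,x_0]$. For large $n$ this gives $L(\hat h)\le-c\lambda\sqrt n\,x_0$.

On the other hand, (A.7) was proved without (7). Together with Lemma 2 it gives $L(\hat h)\ge-C_B\lambda^2-2M\lambda|\hat h_1|$. Therefore

$$|\hat\beta(0)-\beta(0)|=|\hat h_1|/\sqrt n\ge cx_0-C_B\lambda/\sqrt n.$$

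The last term is $o(x_0)$, which proves the theorem. □

## APPENDIX F: PROOF OF COROLLARY 1

The strong law of large numbers gives D-1 for large $n$, and convergence of $K_n$ to $K(s,t)=EX(s)X(t)$ at rational points. Equicontinuity then gives B-1 almost surely.

For a finite signed measure $\rho$ on $[0,1]$, the function $\hat\rho(y)=\int e^{iyt}\,d\rho(t)$ is entire, and bounded on $\mathbb R$. If $\iint K\,d\rho\,d\rho=0$, then $\hat\rho(y)=b\hat\rho(0)$ for $F$-almost every $y$. This holds on a set of positive Lebesgue measure, and hence everywhere. So $\rho$ is a multiple of the point mass at $0$, which proves B-2.

The space $\mathcal H$ is the image of the bounded linear map

$$(c,a)\mapsto c\mu(t)+\int(e^{iyt}-b)a(y)\,F(dy),$$

defined for $c\in\mathbb R$ and $a\in L_2(F)$ with $a(-y)=\overline{a(y)}$. The pairs for which $a$ has bounded support give differentiable functions, and these are dense.

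Suppose that $g'(\tau)$ were bounded on $\{g\in\mathcal D_\tau:\|g\|_\infty\le1\}$. By the Hahn–Banach theorem, $g'(\tau)=\int g\,d\rho$ on $\mathcal D_\tau$ for some finite signed measure $\rho$. Testing against all $a$ with bounded support gives

$$iye^{iy\tau}=\hat\rho(y)-b\hat\rho(0)$$

for $F$-almost every $y$, and hence for every real $y$. This is impossible, because the right-hand side is bounded. So B-3 holds.

Theorems 3 and 4 now apply conditionally on almost every sequence of predictors. The unconditional statement follows from Fatou's lemma and dominated convergence. □
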